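# Limits to Characterising Robust Consistent and Conservative Learning of Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan characterised the automatic classes all of whose translations are consistently and conservatively learnable. Their condition is decidable and depends only on the inclusion structure of the class. We show that no result of this kind exists if "every translation" is replaced by "every text-preserving translation", "some translation" or "some text-preserving translation". As in their work, hypotheses come from the class being learnt and a consistent learner may not abstain. The first of the three properties is $\Pi^0_1$-complete and the other two are $\Sigma^0_2$-complete. Each is hard already on a family of automatic classes that differ only by a recursive renaming of strings and indices, so none is expressible by an isomorphism-invariant condition. When confidence is also required, their characterisation does extend to text-preserving translations, but the existence of a learnable translation is $\Pi^1_1$-complete. Finally, for each recursive ordinal $\alpha$ we construct a confidently, consistently and conservatively learnable automatic class no translation of which has a consistent and conservative learner with mind change bound $\alpha$. Under either constraint alone, the bound $\omega+2$ suffices for this class.

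**Keywords.** Inductive inference, robust learning, conservative learning, translations, automatic structures, undecidability.

## 1 Introduction

In Gold's model of language learning [8], a learner reads an enumeration of an unknown language from a known class, and its conjectures must stabilise on a correct description. The class is automatic if a finite automaton, reading an index and a string synchronously, decides whether the string belongs to the language with that index. Learnability of automatic classes is decidable [9]. Jain, Martin and Stephan [10] developed a theory of robust learning for these classes. Their transformations, called translators, are monotone first-order definable operators that leave the inclusion structure of the class unchanged. A translator is text-preserving if each string in its output is caused by a finite part of its input.

Each learning criterion thus raises four questions. One can ask whether every translation is learnable or whether some translation is, and one can admit all translators or only the text-preserving ones. For strong-monotonic learning, with or without consistency and confidence, all four are answered in [10]. The answers speak only of membership, inclusion and finiteness, so they do not depend on how strings and indices are named.

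For consistent and conservative learning, only one question is answered there. Every translation is learnable in this sense iff every translation is learnable and the class is well founded under inclusion [10, Theorem 19]. Example 18 of [10] shows that well-foundedness is not necessary in the text-preserving case, which invites the search for a finer condition.

We prove that none of the three remaining questions has a structural answer. For each we find a class whose automatic presentations disagree on the answer, and among these presentations the question is as hard as it is in general. Undecidability alone would still allow a characterisation by a complicated combinatorial condition. Our examples exclude every isomorphism-invariant condition, whatever logic it is written in. We also settle the corresponding three questions left by [10, Theorem 29], which adds confidence to the criterion.

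The influence of the hypothesis space on conservative learning has long been studied for indexed families; see the survey [14]. The closest work on the side of automata is that of Barceló, Figueira and Morvan [3], who proved that regular 2-colourability of automatic graphs is $\Sigma^0_1$-complete. Cuvelier and Morvan [5] extended this to a dichotomy for regular homomorphisms into finite structures, and noted that the existence of such a homomorphism depends on the presentation. Earlier results on how regularity depends on the presentation are in [13]. Our main additional difficulty is that a translator may discard all the original data, so an obstacle to learning must be carried by the inclusion order alone. In Section 7 we build an order that forces every successful translation to define a function dominating a prescribed one. The pumping lemma then determines whether an automatic translation can do so.

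Sections 2 and 3 fix the terminology, and Section 4 summarises the results. Section 5 contains the general characterisations on which the constructions rest. Sections 6 and 7 treat consistent conservative learning, and Section 8 adds confidence.

## 2 Automatic classes and translations

A tuple of strings is coded by its convolution, whose length is that of the longest component. A relation is *automatic* if the codes of its tuples form a regular set, and a partial function is automatic if its graph is. Numbers are written in unary, with a sign if needed. Disjoint unions are formed with an extra component of one letter. The length-lexicographic order is $\le_{ll}$, and $W_e$ is the $e$-th r.e. set. Inputs to decision problems are automata, and completeness refers to many-one reductions.

**Fact 1 ([12, 15]).**

1. A relation that is first-order definable from automatic relations is effectively automatic, and first-order sentences about automatic relations are decidable.
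2. For each automatic partial function $f$ there is a constant $c$ with $|f(x)|\le |x|+c$ on its domain.
3. It is decidable whether an automatic partial order has an infinite descending chain. If it has one, then it has one whose members form a regular set.

The last assertion is also established within the proof of [10, Theorem 19].

**Definition 2.** An *automatic class* is a family $\mathbf I=(L_i)_{i\in I}$ of pairwise distinct languages such that $I$ is regular and nonempty and the relation $x\in L_i$ is automatic. Its *inclusion order* is given by $i\sqsubseteq j$ iff $L_i\subseteq L_j$. For a set $S$ of strings, put
$$[S]=[S]_{\mathbf I}=\{i\in I: S\subseteq L_i\},$$
and write $[x]$ for $[\{x\}]$. A *cell* is a nonempty set $[F]$ with $F$ finite. A set of indices is *open* if it is a union of cells.

Words such as "minimal" and "below" refer to $\sqsubseteq$. We write ${\uparrow}i=\{j:i\sqsubseteq j\}$. Open sets are upward closed, and finite intersections of open sets are open.

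**Definition 3 (Jain, Martin and Stephan [10]).** Let $\Phi$ be a first-order formula with one free variable, a unary predicate $X$, and fixed automatic relations as parameters. Let $\Phi\langle L\rangle$ be the set it defines when $X$ denotes $L$. Then $\Phi$ is a *translator* for $\mathbf I$ if

- $L\subseteq L'$ implies $\Phi\langle L\rangle\subseteq\Phi\langle L'\rangle$ for all languages $L,L'$, and
- $L_i\not\subseteq L_j$ implies $\Phi\langle L_i\rangle\not\subseteq\Phi\langle L_j\rangle$ for all $i,j\in I$.

The automatic class $(\Phi\langle L_i\rangle)_{i\in I}$ is then a *translation* of $\mathbf I$. The translator and the translation are *text-preserving* if each $\Phi\langle L\rangle$ is the union of the sets $\Phi\langle F\rangle$ with $F\subseteq L$ finite.

As in the proofs of [10], a translator may enlarge the alphabet, for instance to output pairs.

**Definition 4.** A class $(H_j)_{j\in J}$ is a *recursive renaming* of $(L_i)_{i\in I}$ if there are recursive bijections $\pi:I\to J$ and $\rho:\bigcup_iL_i\to\bigcup_jH_j$ such that $H_{\pi(i)}=\rho(L_i)$ for all $i$.

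**Remark 5.** We shall specify classes through the sets $[x]$. Let $(I,\sqsubseteq)$ be an automatic partial order, and let $(O_x)_{x\in D}$ be upward closed sets such that $i\in O_x$ is an automatic relation. Suppose that for each $i$, the sets $O_x$ containing $i$ have intersection ${\uparrow}i$. Then $L_i=\{x\in D:i\in O_x\}$ defines an automatic class with inclusion order $\sqsubseteq$ and $[x]=O_x$. We say that the sets $O_x$ *present* this class.

The class presented by the sets ${\uparrow}j$, $j\in I$, is the *principal class* of the order. In it, $L_i=\{j:j\sqsubseteq i\}$ and every upward closed set is open.

## 3 Texts and learners

A *text* for $L$ is an infinite sequence of strings and pause symbols $\#$ in which exactly the strings of $L$ occur. For a finite sequence $\sigma$, let $\mathrm{rng}(\sigma)$ be the set of strings in it. We say that $\sigma$ is *for* $\mathbf I$ if $[\mathrm{rng}(\sigma)]\ne\varnothing$.

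**Definition 6 ([8, 10]).** A *learner* for $\mathbf I$ is a partial recursive function $M$, with recursive domain, from finite sequences to $I$. It *learns* $\mathbf I$ if for each $i$ it outputs $i$ on almost all initial segments of each text for $L_i$. Such a learner is

- *consistent* if $M(\sigma)$ is defined and lies in $[\mathrm{rng}(\sigma)]$ whenever $\sigma$ is for $\mathbf I$;
- *conservative* if, on sequences for $\mathbf I$, it replaces a hypothesis $i$ by a different one only after a string outside $L_i$ has appeared;
- *confident* if it changes its hypothesis only finitely often on every text for any language.

We call $\mathbf I$ *CC-learnable* if a consistent and conservative learner learns it. We call it *CCC-learnable* if this learner can also be chosen confident.

These are the conventions under which Theorems 19 and 29 of [10] are proved, and all our results assume them. They make CC-learnability strictly stronger than learnability, as the class of the sets $\{0^m:m\ge n\}$ shows. The statement quoted in [10, Theorem 13], that learnable automatic classes have consistent conservative learners, requires a more liberal convention on hypotheses.

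A *tell-tale* for $i$ is a finite $F\subseteq L_i$ such that $i$ is minimal in $[F]$.

**Fact 7 (Jain, Luo and Stephan [9], after Angluin [2]).** An automatic class is learnable iff every index has a tell-tale. This condition is first-order, hence decidable.

## 4 Overview of the main results

The table gives the status of each question for a given automatic class.

| What is to be learnable | CC | CCC |
|---|---|---|
| every translation | decidable ([10] and Fact 1) | iff the class is finite [10] |
| every text-preserving translation | $\Pi^0_1$-complete (Theorem 15) | iff the class is finite (Theorem 22) |
| some translation | $\Sigma^0_2$-complete (Theorem 20) | $\Pi^1_1$-complete (Corollary 24) |
| some text-preserving translation | $\Sigma^0_2$-complete (Theorem 20) | $\Pi^1_1$-complete (Corollary 24) |
| the class itself | $\Pi^0_1$-complete (Corollary 24) | $\Pi^1_1$-complete (Corollary 24) |

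The constructions give further information.

- In each of Theorems 15 and 20, all classes produced by the reduction are recursive renamings of each other.
- Corollary 21 shows that the size of a smallest CC-learnable translation has no bound computable from the halting problem.
- Theorem 25 shows that combining consistency with conservativeness can raise the mind change bound from at most $\omega+2$ beyond any given recursive ordinal, in all translations at once.

## 5 General characterisations

We first describe translations without reference to formulas.

**Theorem 8.** *Let $\mathbf I=(L_i)_{i\in I}$ and $\mathbf H=(H_i)_{i\in I}$ be automatic classes.*

1. *$\mathbf H$ is a translation of $\mathbf I$ iff both have the same inclusion order.*
2. *$\mathbf H$ is a text-preserving translation of $\mathbf I$ iff, in addition, every set $[y]_{\mathbf H}$ is open for $\mathbf I$.*

*Both conditions are decidable. Every translation of a principal class is a text-preserving translation of it.*

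**Proof.** Translations preserve the inclusion order by definition. If the orders agree, then $\Phi\langle L\rangle=\bigcup\{H_i:L_i\subseteq L\}$ is a translator that sends $L_i$ to $H_i$.

Suppose that $\mathbf H$ is obtained by a text-preserving $\Phi$, and let $y\in H_i$. Then $y\in\Phi\langle F\rangle$ for some finite $F\subseteq L_i$, so $i\in[F]_{\mathbf I}\subseteq[y]_{\mathbf H}$. Hence $[y]_{\mathbf H}$ is open. For the converse, let
$$\Phi\langle L\rangle=\bigl\{y:\exists b\ \ [\{x\in L:x\le_{ll}b\}]_{\mathbf I}\subseteq[y]_{\mathbf H}\bigr\}.$$
This operator is first-order definable, monotone and text-preserving. It always satisfies $\Phi\langle L_i\rangle\subseteq H_i$, and equality holds for all $i$ exactly when all sets $[y]_{\mathbf H}$ are open. This proves 2. and shows that the conditions are first-order. The last assertion follows from Remark 5. $\square$

Call a set $S$ of strings *finitely consistent* if $[F]\neq\varnothing$ for all finite $F\subseteq S$. Call it *settled* if some $i\in[S]$ is minimal in $[F]$ for some finite $F\subseteq S$. A finite set $S$ is settled iff $[S]$ has a minimal element. The learner in the next proof is the one used for [10, Theorem 19].

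**Theorem 9.** *Let $\mathbf I$ be a learnable automatic class.*

1. *A consistent conservative learner that learns $\mathbf I$, even a nonrecursive one, outputs a minimal element of $[\mathrm{rng}(\sigma)]$ on every $\sigma$ for $\mathbf I$.*
2. *$\mathbf I$ is CC-learnable iff every cell has a minimal element.*
3. *$\mathbf I$ is CCC-learnable iff every finitely consistent set is settled.*

**Proof.** Suppose that $j\in[\mathrm{rng}(\sigma)]$ and $j\sqsubset M(\sigma)$. On a text for $L_j$ that extends $\sigma$, a conservative $M$ can never leave $M(\sigma)$, so it fails. This proves 1. and necessity in 2.

Let $M$ also be confident, and run it on a text for a finitely consistent set $S$. It converges to some $i$. Consistency gives $i\in[S]$, and 1. shows that $S$ is settled. This proves necessity in 3.

Now assume that every cell has a minimal element, which also follows from the condition in 3. Define $M$ exactly on the sequences $\sigma$ for $\mathbf I$. It keeps its previous hypothesis if that lies in $[\mathrm{rng}(\sigma)]$. Otherwise, and on the empty sequence, it outputs the $\le_{ll}$-least minimal element of $[\mathrm{rng}(\sigma)]$. By Fact 1, $M$ is a learner. It is consistent and conservative, and it never returns to an abandoned hypothesis.

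Consider a text for a set $S$ that is settled by $i$ and $F$. Once $F$ has appeared, $i$ is minimal in the current cell, so each newly chosen hypothesis is $\le_{ll}i$. Hence $M$ converges.

For $S=L_i$, this applies with a tell-tale as $F$. The final hypothesis $j$ satisfies $i\sqsubseteq j$ by consistency, and it was chosen minimal in a cell containing $i$. So $j=i$, and $M$ learns $\mathbf I$.

Under the condition in 3., $M$ converges on all texts for finitely consistent sets. On all other texts it is eventually undefined. Thus it is confident. $\square$

For a given finite $F$, one can decide whether $[F]$ is a cell without a minimal element. So CC-learnability is $\Pi^0_1$. Being settled and being finitely consistent are arithmetical in $S$, so CCC-learnability is $\Pi^1_1$. By Theorem 8, a quantifier over translations of either kind is a quantifier over a decidable set of automata. We obtain:

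**Corollary 10.** *The upper bounds $\Pi^0_1$, $\Sigma^0_2$ and $\Pi^1_1$ in the table of Section 4 hold.*

The next result uses the device, from [10], of marking a set of indices by one extra string.

**Theorem 11.** *Suppose that all text-preserving translations of $\mathbf I$ are learnable. Then they are all CC-learnable iff every nonempty regular open set of indices has a minimal element.*

**Proof.** By Theorem 8, each cell of a text-preserving translation is open for $\mathbf I$, and it is regular by Fact 1. So the condition is sufficient by Theorem 9.

Conversely, let $O$ be nonempty, regular and open. Let $H_i$ consist of the strings $0x$ with $x\in L_i$, together with the empty string $\varepsilon$ if $i\in O$. By Theorem 8 this is a text-preserving translation. One of its cells is $[\varepsilon]=O$, so $O$ has a minimal element. $\square$

The word "regular" ties this condition to the presentation of the class. We show next that such a tie is unavoidable.

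## 6 Consistent conservative learning of every text-preserving translation

**Definition 12.** A *path system* is an injective automatic partial function $g$ from a regular set $V$ to itself such that every vertex is reached by iterating $g$ from a *source*, that is, a vertex outside the range of $g$. Its components are finite paths and one-way infinite paths. A *sink* is a vertex outside $\mathrm{dom}(g)$. A *labelling* is an automatic function $\lambda:V\to\mathbb N$ that vanishes outside the sources. A *recurrent set* is a nonempty $R\subseteq\mathrm{dom}(g)$ with $g(R)\subseteq R$.

Regular recurrent sets are familiar as certificates of non-termination [6].

**Remark 13.** Two observations will each be used twice.

(a) Let $f$ be an automatic partial function from a regular set to itself, under which each point has boundedly many preimages. Let $\delta(u)$ be the number of $u'<_{ll}u$ with $f(u')=f(u)$, regarded as a letter. Then
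$$f^+(u,h)=(f(u),h\,\delta(u)),$$
where $h$ ranges over the strings of such letters, is a path system. Indeed, the last letter of the second component identifies the preimage, and each backward step shortens that component. This is Bennett's method of recording a history [4].

(b) The *type* of a component consists of its length, possibly infinite, and the label of its source, if there is a labelling. Suppose that in two systems the type can be computed from the source, and that each type occurs in neither system or infinitely often in both. Then the systems are recursively isomorphic. One matches the sources of each type in length-lexicographic order and extends the matching along the paths.

For each $e$, effectively fix a deterministic one-tape Turing machine $T_e$ that has a move from every configuration. Configurations in one distinguished state are called *signals*. Started in a configuration $C_0$ that is not a signal, $T_e$ enumerates $W_e$ and passes through exactly $|W_e|$ signals. The successor map $C\mapsto C'$ on configurations is automatic, and each configuration has boundedly many predecessors.

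As in [3], the next proof exploits the fact that no infinite subset of $\{0^n1^n:n\in\mathbb N\}$ is regular.

**Proposition 14.** *From $e$ one can compute a path system $g_e$ that has a regular recurrent set iff $W_e\neq\varnothing$. All the systems $g_e$ are recursively isomorphic.*

**Proof.** The system is the disjoint union of three parts.

*First part.* Define $f$ on tuples $(\mathrm{run},C,t,n)$ and $(\mathrm{erase},w,t,n)$ with $t\le n$. Here $C$ is a configuration of $T_e$, $w$ is any string over the alphabet of configurations, and $a$ below is a letter.

$$\begin{aligned}
(\mathrm{run},C,t,n)&\mapsto(\mathrm{run},C',t+1,n)&&\text{if $C$ is not a signal and $t<n$},\\
(\mathrm{run},C,t,n)&\mapsto(\mathrm{erase},C,t,n)&&\text{if $C$ is a signal},\\
(\mathrm{erase},wa,t,n)&\mapsto(\mathrm{erase},w,t,n),\\
(\mathrm{erase},\varepsilon,t+1,n)&\mapsto(\mathrm{erase},\varepsilon,t,n),\\
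(\mathrm{erase},\varepsilon,0,n)&\mapsto(\mathrm{run},C_0,0,n).
\end{aligned}$$

Each tuple has boundedly many preimages. Every orbit ends or reaches some $s_n=(\mathrm{run},C_0,0,n)$. The orbit of $s_n$ returns to $s_n$ if $T_e$ signals within $n$ steps, and it ends otherwise.

The first part is $f^+$. The lengths of its components are computable, and all are finite if $W_e=\varnothing$. If $W_e\ne\varnothing$, then for large $n$ the orbit of $(s_n,\varepsilon)$ is recurrent. It is a finite union of sets of the form $\{u\}\times h_1^*h_2$, so it is regular.

*Second part.* The vertices are the triples $(t,n,m)$ with $t\le n$, and $(t,n,m)\mapsto(t+1,n,m)$ for $t<n$. This supplies infinitely many paths of each finite length.

*Third part.* The vertices are the triples $(\theta,0^p1^q2^r,m)$ with $\theta\in\{\mathrm{up},\mathrm{down}\}$ and $p,q,r,m\in\mathbb N$. The coordinate $m$ never changes. Omitting it, the rules are
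$$\begin{aligned}
(\mathrm{up},p,q,r+1)&\mapsto(\mathrm{up},p+1,q+1,r),&(\mathrm{up},p,q,0)&\mapsto(\mathrm{down},p,q,0),\\
(\mathrm{down},p+1,q+1,r)&\mapsto(\mathrm{down},p,q,r+1),&(\mathrm{down},0,0,r)&\mapsto(\mathrm{up},0,0,r+1).
\end{aligned}$$
The map is injective, and it is automatic because the block boundaries move by bounded amounts. It preserves $p-q$. If $p\neq q$, the last rule never applies, and the component is a finite path. For each $m$, the vertices with $p=q$ form one infinite path. This path starts at $(\mathrm{up},0,0,0)$ and visits $(\mathrm{down},n,n,0)$ for every $n$.

Suppose that $W_e=\varnothing$ and $R$ is recurrent for $g_e$. Then $R$ lies within the infinite paths of the third part and contains a tail of one of them. For the corresponding $m$, the set $\{0^p1^q:(\mathrm{down},0^p1^q,m)\in R\}$ is an infinite subset of $\{0^n1^n:n\in\mathbb N\}$. So $R$ is not regular.

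In every $g_e$, lengths are computable and every length, including infinity, occurs infinitely often. Remark 13(b) completes the proof. $\square$

**Theorem 15.** *From $e$ one can compute an automatic class $\mathbf A_e$ with the following properties.*

1. *The classes $\mathbf A_e$ are recursive renamings of each other.*
2. *Each $\mathbf A_e$ is CC-learnable, and all its translations are learnable.*
3. *All text-preserving translations of $\mathbf A_e$ are CC-learnable iff $W_e=\varnothing$.*

*Hence CC-learnability of all text-preserving translations is $\Pi^0_1$-complete and is not invariant under recursive renaming.*

**Proof.** Let $g=g_e$ have vertex set $V$. Take indices $a(v,n)$ and $d(v,n)$ for $v\in V$ and $n\in\mathbb N$. The strict order consists of the relations
$$d(v,n)\sqsubset d(v,m)\quad(m<n),\qquad d(g(v),m)\sqsubset a(v,n)\quad(v\in\mathrm{dom}(g),\ m,n\in\mathbb N).$$
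The indices $a(v,n)$ are maximal. Let $\mathbf A_e$ be presented by the singletons $\{a(v,n)\}$ and the sets
$$O(v,m,k)={\uparrow}d(v,m)\cup\{a(v,n):n\ge k\}.$$
Remark 5 applies because $\bigcap_kO(v,m,k)={\uparrow}d(v,m)$. A recursive isomorphism of path systems induces a recursive renaming of these classes, which gives 1.

Every index $i$ is minimal or has a greatest index $j$ strictly below it. In any translation $(H_i)$, the empty set is a tell-tale in the first case, and any one string of $H_i\setminus H_j$ forms a tell-tale in the second. So all translations are learnable.

We claim that some nonempty regular open set lacks a minimal element iff $g$ has a regular recurrent set.

Let $R$ be regular and recurrent, and let $O$ be the union of the sets $O(v,m,0)$ with $v\in R$ and $m\in\mathbb N$. This set is nonempty, regular and open. None of its members $d(v,m)$ is minimal. Each member $a(u,n)$ satisfies $g(u)\in R$, so it lies above $d(g(u),0)\in O$. Thus $O$ has no minimal element.

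Conversely, let $O$ be nonempty, regular and open, with no minimal element. Put $R=\{v:d(v,0)\in O\}$, which is regular. Since $O$ contains a nonmaximal index and is upward closed, $R\ne\varnothing$. Let $v\in R$. A cell containing $d(v,0)$ is an intersection of finitely many sets $O(v,m,k)$, so it contains $a(v,n)$ for almost all $n$. Thus some $a(v,n)$ belongs to $O$. As it is not minimal there, $g(v)$ is defined and $O$ contains some $d(g(v),m)$. Hence $g(v)\in R$, and the claim follows.

Theorem 11 and Proposition 14 now give 3. In particular, $\mathbf A_e$ is CC-learnable when $W_e=\varnothing$. A learner can be carried along a recursive renaming, so every $\mathbf A_e$ is CC-learnable. Completeness follows from Corollary 10. $\square$

## 7 Consistent conservative learning of some translation

By Theorem 8, a translation may use any automatic family of upward closed sets that presents the given order. We begin with an order that forces certain sets into every such family.

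**Definition 16.** Let $G=(V,E)$ be a nonempty automatic directed graph without loops, and let $T\subseteq V$ be regular. Write $E(v)$ for the set of successors of $v$. The order $P(G,T)$ has three kinds of elements:

- the *vertices* $v\in V$;
- the *tests* $p(v,n)$, for $v\in T$ and $n\in\mathbb N$;
- the *caps* $t(v,n)$, for $v\in V\cup\{\infty\}$ and $n\in\mathbb N$.

Put $N(p(v,0))=E(v)$, and $N(p(v,n))=E(v)\cup\{v\}$ for $n>0$. The strict order consists of the following relations, where $u$ is a vertex and $p$ a test:

1. $p(v,n)\sqsubset p(v,m)$ and $t(v,n)\sqsubset t(v,m)$ if $m<n$;
2. $u\sqsubset p$ if $u\notin N(p)$, and $u\sqsubset t(v,n)$ if $u\ne v$;
3. $p\sqsubset t(v,0)$ if $v\in N(p)\cup\{\infty\}$.

This relation is automatic. It is transitive because $N$ can only shrink as one moves up a chain of tests, and because $u\sqsubset p\sqsubset t(v,0)$ implies $u\neq v$. The vertices are minimal and the caps $t(v,0)$ are maximal. For $S\subseteq V$, let $U(S)$ be the set of upper bounds of $S$ in $P(G,T)$.

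**Proposition 17.** *The following hold in $P(G,T)$.*

1. *For each vertex $u$, the only upward closed set that contains $u$ and omits $t(u,0)$ is ${\uparrow}u$.*
2. *If $S\subseteq V$ has at least two members, then $U(S)$ is nonempty. Its minimal elements are exactly the tests $p(v,0)$ with $v\in S\cap T$ and $E(v)\cap S=\varnothing$.*

**Proof.** By the definition, every element $j$ satisfies exactly one of $u\sqsubseteq j$ and $j\sqsubseteq t(u,0)$. This gives 1.

The set $U(S)$ contains no vertex. It contains the entire chain $t(v,\cdot)$ if $v\notin S$, in particular for $v=\infty$, and none of that chain otherwise. So it is nonempty and no cap is minimal in it.

Let $v\in T$. If $E(v)$ meets $S$, then $U(S)$ contains no test $p(v,n)$. If $E(v)\cup\{v\}$ misses $S$, it contains all of them. In the remaining case it contains only $p(v,0)$. That test is then minimal, since only vertices and tests of its own chain lie below it. $\square$

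Thus the tests detect whether a set of data is closed under taking a successor. We now add a chain on which a translation has a choice to make, and which measures that choice.

**Definition 18.** Let $g$ be a path system on $V$ with labelling $\lambda$, all of whose components are finite. Let $P=P(G,\mathrm{dom}(g))$, where $G$ is the graph of $g$. The order $Q(g,\lambda)$ extends $P$ by a *ruler* $\{r(k,n):k,n\in\mathbb N\}$ and a *spare chain* $\{s(m):m\in\mathbb Z\}$. The additional relations are:

4. $r(k,n)\sqsubset r(k',n')$ if $k<k'$, or if $k=k'$ and $n>n'$;
5. $s(m)\sqsubset s(m')$ if $m<m'$, and $u\sqsubset s(m)$ for every vertex $u$;
6. for $u\in\mathrm{dom}(g)$: $\ u\sqsubset r(k,n)$ if $k\ge\lambda(u)$, and $r(k,n)\sqsubset t(u,0)$ if $k<\lambda(u)$.

This is again an automatic partial order. The only new case of transitivity that needs comment is $u\sqsubset r(k,n)\sqsubset t(v,0)$. There $\lambda(u)\le k<\lambda(v)$, so $u\neq v$.

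Write $R_k=\{r(k',n):k'\ge k,\ n\in\mathbb N\}$. This final segment of the ruler has no least element. No sink lies below a ruler element, so a translation is free to choose where the data belonging to a sink cut the ruler.

**Proposition 19.** *The principal class of $Q(g,\lambda)$ has a CC-learnable translation iff the following holds.*

$(\star)$ *There is a constant $c$ such that $\lambda(v)\le|z|+c$ whenever $v\in\mathrm{dom}(g)$ lies on the path that ends in the sink $z$.*

**Proof.** Let $\mathbf H$ be a CC-learnable translation. For each vertex $u$, let $y_u$ be the $\le_{ll}$-least member of $H_u\setminus H_{t(u,0)}$. The map $u\mapsto y_u$ is automatic. The set $[y_u]=[y_u]_{\mathbf H}$ is upward closed, contains $u$ and omits $t(u,0)$. Consequently:

- it meets $P$ in $U(\{u\})$, by Proposition 17;
- it contains the whole spare chain;
- if $u\in\mathrm{dom}(g)$, it meets the ruler in $R_{\lambda(u)}$.

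For a sink $z$, put $\ell(z)=k$ if $[y_z]$ has a least ruler element and that element is $r(k,n)$ for some $n$. Leave $\ell(z)$ undefined if there is no such element. The partial function $\ell$ is first-order definable. By Fact 1, there is a constant $c$ with $\ell(z)\le|z|+c$ on its domain.

Let $F$ be the vertex set of the path from some $v\in\mathrm{dom}(g)$ to its sink $z$, and let $K=\bigcap_{u\in F}[y_u]$. This set contains the spare chain, so it is a cell. By Theorem 9 it has a minimal element. That element is not on the spare chain, which has no least member. It is not in $P$ either, since $K\cap P=U(F)$ has no minimal element by Proposition 17. Hence the ruler part of $K$ has a least element.

This ruler part is the intersection of two final segments: the ruler part of $[y_z]$, and $R_k$ for $k=\max\{\lambda(u):u\in F\setminus\{z\}\}$. One of the two contains the other, and $R_k$ has no least element. So the ruler part of $[y_z]$ is contained in $R_k$ and has a least element. Therefore
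$$\lambda(v)\le k\le\ell(z)\le|z|+c,$$
which proves $(\star)$.

Conversely, let $c$ witness $(\star)$. Consider the following automatic family of upward closed subsets of $Q(g,\lambda)$:

- (i) ${\uparrow}u$, for $u\in\mathrm{dom}(g)$;
- (ii) ${\uparrow}z\cup{\uparrow}r(k,0)$, for sinks $z$ and $k\ge|z|+c$;
- (iii) ${\uparrow}j\cup{\uparrow}s(m)$, for elements $j\notin V$ and $m\in\mathbb Z$.

A set of kind (ii) agrees with ${\uparrow}z$ outside the ruler. Indeed, the caps above $r(k,0)$ have the form $t(u,0)$ with $u\in\mathrm{dom}(g)$, and these lie above $z$. Intersecting over $k$ in (ii) therefore gives ${\uparrow}z$, and intersecting over $m$ in (iii) gives ${\uparrow}j$. By Remark 5 and Theorem 8, the family presents a translation.

This translation is learnable. Vertices have the empty tell-tale. Any other element $j$ is minimal in ${\uparrow}j\cup{\uparrow}s(m)$, where we take $s(m)=j$ if $j$ is on the spare chain and any $m$ otherwise.

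It remains to find a minimal element in each cell $K$. Write $K$ as an intersection of finitely many of the listed sets.

Suppose that one of them has kind (iii). Then $K$ contains no vertex. Sets of kinds (i) and (ii) contain the spare chain, and each set of kind (iii) meets it in a set of the form ${\uparrow}s(m)$. So $K$ has a least element on the spare chain. Only vertices and members of that chain lie below this element, so it is minimal in $K$.

Now suppose that only kinds (i) and (ii) occur. Each such set contains exactly one vertex. Let $F$ be the set of these vertices. If $|F|\le1$, then $K$ contains a vertex, which is minimal. If $|F|\geq 2$, then $K\cap P=U(F)$, and there are two cases.

- Some $v\in F\cap\mathrm{dom}(g)$ has $g(v)\notin F$. Then $p(v,0)$ is minimal in $U(F)$. No element outside $P$ lies below a test, so it is minimal in $K$.
- The set $F$ is closed under $g$. Then it contains the sink of the path of each of its members. Let $k$ be the largest parameter of the sets of kind (ii) that occur. By $(\star)$, $k\ge\lambda(v)$ for all $v\in F\cap\mathrm{dom}(g)$. Hence $r(k,0)$ is the least ruler element of $K$. Only vertices and ruler elements lie below it, so it is minimal in $K$.

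By Theorem 9, the translation is CC-learnable. $\square$

Condition $(\star)$ compares labels, which isomorphisms preserve, with the lengths of names, which they need not preserve.

**Theorem 20.** *From $e$ one can compute an automatic class $\mathbf B_e$ such that the classes $\mathbf B_e$ are recursive renamings of each other and the following are equivalent.*

1. *Some translation of $\mathbf B_e$ is CC-learnable.*
2. *Some text-preserving translation of $\mathbf B_e$ is CC-learnable.*
3. *$W_e$ is finite.*

*Hence, for automatic classes, the properties in 1. and 2. are $\Sigma^0_2$-complete and are not invariant under recursive renaming.*

**Proof.** On triples consisting of a configuration of $T_e$ and two numbers, define
$$f(C,n+1,k)=\begin{cases}(C',n,k)&\text{if $C'$ is not a signal},\\(C',n,k-1)&\text{if $C'$ is a signal and $k>0$},\end{cases}$$
and leave $f$ undefined otherwise. All components of $f^+$ are finite. Give each source $((C_0,n,k),\varepsilon)$ the label $k$, and give all other vertices of $f^+$ the label $0$.

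Add a disjoint second part with vertices $(t,n,k,m)$, where $t\le n$, and steps $(t,n,k,m)\mapsto(t+1,n,k,m)$ for $t<n$. Such a vertex has label $k$ if $t=0$, and label $0$ otherwise.

Call the resulting labelled system $(g,\lambda)$, and let $\mathbf B_e$ be the principal class of $Q(g,\lambda)$. For every $e$, all components are finite and each pair of a finite length and a label occurs infinitely often. By Remark 13(b), these labelled systems are recursively isomorphic. Their isomorphisms induce recursive renamings of the classes.

Statements 1. and 2. are equivalent by Theorem 8. By Proposition 19, it remains to show that $(\star)$ holds iff $W_e$ is finite.

Let $W_e$ be finite. Along the path from $((C_0,n,k),\varepsilon)$, the coordinate $k$ decreases at most $|W_e|$ times, so the sink has length at least $k-|W_e|$. In the second part, a source with label $k$ leads to a sink of length at least $k$. Thus $(\star)$ holds with $c=|W_e|$.

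Let $W_e$ be infinite. For $n\ge1$, let $C_n$ be the configuration of $T_e$ after $n$ steps, and let $d_n$ be the number of signals up to that time. Put $k=d_n+n+|C_n|$. The path from $((C_0,n,k),\varepsilon)$ ends in
$$z=((C_n,0,k-d_n),h)\quad\text{with }|h|=n.$$
So $|z|=k-d_n$, while the source has label $k$. Since $d_n$ is unbounded, $(\star)$ fails.

Finiteness of $W_e$ is $\Sigma^0_2$-complete, and Corollary 10 gives the upper bound. $\square$

**Corollary 21.** *No function recursive in the halting problem bounds the description length of a smallest CC-learnable translation, when one exists, in terms of the description length of the given automatic class.*

**Proof.** Given such a bound, one could list the finitely many candidate automata and test each of them, using Theorem 8 and the halting problem. The halting problem would then decide a $\Sigma^0_2$-complete set. $\square$

## 8 Confident consistent conservative learning

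With confidence added, the characterisation in [10] does carry over to text-preserving translations.

**Theorem 22.** *All text-preserving translations of an automatic class $\mathbf I$ are CCC-learnable iff $\mathbf I$ is finite.*

**Proof.** Finiteness suffices by [10, Theorem 29]. Suppose that $\mathbf I$ is infinite and that all its text-preserving translations are CCC-learnable.

A confidently learnable class cannot have a nonempty subclass in which each finite subset of a member is contained in another member. Otherwise one could switch between members forever and force infinitely many mind changes on one text. This has two consequences.

- (a) There is no infinite ascending chain in $I$.
- (b) There is no infinite antichain $J\subseteq I$ whose members all have the same set $B$ of strict upper bounds.

For (b), use the text-preserving translation $H_i=\{k\in I:i\not\sqsubseteq k\}$ of [10, Example 7]. It sends each $j\in J$ to $(I\setminus B)\setminus\{j\}$, and these sets form a subclass of the forbidden kind.

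Let $I_n$ be the set of maximal elements of $I\setminus(I_0\cup\dots\cup I_{n-1})$. By (a), every member of this difference lies below a member of $I_n$. The strict upper bounds of members of $I_n$ lie in earlier levels, so (b) and induction show that all levels are finite. They are nonempty because $I$ is infinite. By König's lemma, $Z=\bigcup_nI_n$ contains an infinite descending chain. Moreover, $Z$ is the set of all $i$ with ${\uparrow}i$ finite, so it is regular.

For $i\in I_n$, the set ${\uparrow}i$ is a cell. Indeed, each $j\notin{\uparrow}i$ satisfies $j\sqsubseteq k$ for some $k\in I_0\cup\dots\cup I_{n+1}$ with $i\not\sqsubseteq k$. Choosing one string of $L_i\setminus L_k$ for each of these finitely many $k$ gives a set $F$ with $[F]={\uparrow}i$.

By Fact 1, $Z$ contains a regular infinite descending chain $R$. Then $\bigcup_{i\in R}{\uparrow}i$ is nonempty, regular and open, and it has no minimal element. This contradicts Theorem 11. $\square$

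The other questions become harder. For a graph $G=(V,E)$ as in Definition 16, let $\mathbf C(G)$ be the principal class of $P(G,V)$. Walks and cycles are directed, and a walk may repeat vertices.

**Theorem 23.** *The following are equivalent.*

1. *$G$ has no infinite walk.*
2. *$\mathbf C(G)$ is CCC-learnable.*
3. *Some translation of $\mathbf C(G)$ is CCC-learnable.*

*The equivalence also holds with "cycle" in place of "infinite walk" and CC in place of CCC.*

**Proof.** Clearly 2. implies 3. To see that 3. implies 1., let $S$ be the vertex set of an infinite walk. It has at least two members, and each of them has a successor in $S$. In any translation $\mathbf H$, choose $y_u\in H_u\setminus H_{t(u,0)}$ for each vertex $u$. By Proposition 17,
$$[\{y_u:u\in S\}]_{\mathbf H}=U(S),$$
and this set is nonempty and has no minimal element. So $\{y_u:u\in S\}$ is finitely consistent but not settled, and $\mathbf H$ is not CCC-learnable.

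Assume 1. The class is learnable because $\{i\}$ is a tell-tale for $i$. Let $S$ be a finitely consistent set of strings, so that it is a set of elements of $P(G,V)$. We show that it is settled.

- *$S$ contains a cap.* Only finitely many elements lie above a cap. So $[S]=[F]$ for some finite $F\subseteq S$ with $[F]$ finite and nonempty, and any minimal element of $[F]$ settles $S$.
- *$S$ contains a test $p$ but no cap.* Let $B$ consist of all tests and $t(\infty,0)$. For finite $F$ with $p\in F\subseteq S$, the set $[F]\cap B$ is finite and contains $t(\infty,0)$. Choose $F$ to make it smallest, so that it equals $[S]\cap B$. A minimal element of it is minimal in $[F]$, because $[F]\setminus B$ consists of maximal elements $t(v,0)$.
- *$S\subseteq V$.* If $|S|\le1$, then $[S]$ contains a vertex, which is minimal. Otherwise 1. gives a $v\in S$ without a successor in $S$. Take any other $v'\in S$. By Proposition 17, $p(v,0)$ lies in $[S]$ and is minimal in $[\{v,v'\}]$.

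Theorem 9 now gives 2. For the second equivalence, use the same argument with finite sets $S$ only. $\square$

To apply this, we replace the edges of a recursive relation by computations, following Khoussainov and Minnes [11]. Let $\succ$ be a relation on binary strings that is decided by a one-tape machine, with initial configuration $C_{x,y}$ on input $(x,y)$. The automatic graph $G_\succ$ has as vertices the strings $x$ and the triples $(C,y,n)$. Its edges are

- $x\to(C_{x,y},y,n)$, for all $y$ and $n$;
- $(C,y,n+1)\to(C',y,n)$, if $C$ is not halting;
- $(C,y,n)\to y$, if $C$ is accepting.

The counter makes every walk through triples finite. A walk through triples alone leads from the string $x$ to the string $y$ iff $x\succ y$. So $G_\succ$ has an infinite walk iff there is an infinite sequence $x_0\succ x_1\succ\cdots$. If it has none, define $\mathrm{rk}(v)=\sup\{\mathrm{rk}(w)+1:w\in E(v)\}$. The rank of a string $x$ in $G_\succ$ is then at least its rank under $\succ$.

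**Corollary 24.** *For automatic classes, each of the following is $\Pi^1_1$-complete: being CCC-learnable, having a CCC-learnable translation, and having a CCC-learnable text-preserving translation. Being CC-learnable is $\Pi^0_1$-complete.*

**Proof.** Well-foundedness of recursive trees is $\Pi^1_1$-complete. Apply Theorems 23 and 8 to $G_\succ$, where $\succ$ relates each node to its children. For the last assertion, apply Theorem 23 to the graph of the function $f$ in the proof of Proposition 14. It has no loops, and it has a cycle iff $W_e\ne\varnothing$. The upper bounds are in Corollary 10. $\square$

The same classes give a lower bound on ordinal mind change complexity [1, 7]. A learner $M$ has *mind change bound* $\alpha$ if there is a map $o$ from the sequences for the class to the ordinals $\le\alpha$ with the following property. If $\tau$ extends $\sigma$, then $o(\tau)\le o(\sigma)$, and the inequality is strict when $M(\sigma)$ and $M(\tau)$ are defined and different.

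**Theorem 25.** *For every recursive ordinal $\alpha$ there is a CCC-learnable automatic class $\mathbf C$ with the following properties.*

1. *No translation of $\mathbf C$ is learnt with mind change bound $\alpha$ by a consistent conservative learner, even a nonrecursive one.*
2. *$\mathbf C$ is learnt by a conservative learner with bound $\omega$, and by a consistent learner with bound $\omega+2$.*

**Proof.** Let $\succ$ be the "greater than" relation of a recursive well-ordering of type exceeding $\alpha+2$, and let $\mathbf C=\mathbf C(G_\succ)$. This class is CCC-learnable by Theorem 23. The graph has an edge $v_0\to v_1$ with $\mathrm{rk}(v_1)>\alpha$.

For 1., let a consistent conservative $M$ learn a translation, and let $o$ witness the bound $\alpha$. Choose the strings $y_u$ as in the proof of Theorem 23. For a walk $w=v_0v_1\dots v_n$ with $n\geq1$, put $\sigma_w=(y_{v_0},\dots,y_{v_n})$. The graph has no cycle, so $v_n$ is the only vertex of $w$ without a successor on $w$. Proposition 17 and Theorem 9 force
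$$M(\sigma_w)=p(v_n,0).$$
Each extension of $w$ by an edge therefore causes a mind change. Induction on $\mathrm{rk}(v_n)$ gives $o(\sigma_w)\ge\mathrm{rk}(v_n)$. For $w=v_0v_1$, this exceeds $\alpha$, a contradiction.

For 2., let $\mu(j)$ be the largest number of steps in a strictly ascending chain that starts at a test or cap $j$. It is at most $n+1$ for $j=p(v,n)$ or $j=t(v,n)$.

Let $M_1(\sigma)$ be the greatest element of $\mathrm{rng}(\sigma)$, and let it be undefined if there is none. This learner learns $\mathbf C$ and is conservative. Its successive distinct hypotheses ascend strictly, so only the first can be a vertex. Let $o$ be $\omega$ until a test or cap is conjectured, and $\mu$ of the latest hypothesis afterwards. This witnesses the bound $\omega$.

Let $M_2$ agree with $M_1$ where $M_1$ is defined. On the other sequences for $\mathbf C$, it outputs a default hypothesis. The default is $t(v,0)$ if a cap $t(v,n)$ has appeared, and $t(\infty,0)$ if no cap has appeared. In the first case the target lies on the chain $t(v,\cdot)$, so $v$ is unique. In both cases the default is consistent with the data. Thus $M_2$ is consistent and learns $\mathbf C$.

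While only vertices have appeared, $M_2$ changes its mind at most twice. After the first test or cap $j$ has appeared, $M_1$ takes at most $\mu(j)+1$ values, each on a single interval of time, and the default changes at most once. So at most $2\mu(j)+3$ mind changes remain. This gives the bound $\omega+2$. $\square$

The restriction to recursive $\alpha$ cannot be removed. For a confident consistent learner, consider the relation on sequences for the class that holds when $\tau$ extends $\sigma$ and the hypothesis changes between them. It is recursive and admits no infinite sequence of extensions. Its rank function therefore gives a mind change bound that is a recursive ordinal.

## 9 Conclusion

Of the four ways of quantifying over translations, the one treated in [10, Theorem 19] is the only one under which consistent conservative learnability of automatic classes is decidable. It is also the only one under which this property is invariant under renaming. Under the other three, the answer can depend on which sets are regular and on how long the names of the indices are. With confidence added, both universal questions reduce to finiteness of the class, and both existential questions are $\Pi^1_1$-complete.

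Jain, Martin and Stephan also asked for which criteria robustness under all translations coincides with robustness under the text-preserving ones. We have not classified these criteria. Theorem 15 does show how irregular the difference can be for a single criterion. No class $\mathbf A_e$ is well founded, so the two forms of robust CC-learnability agree on $\mathbf A_e$ exactly when $W_e\neq\varnothing$. Their agreement on a given class is therefore undecidable and depends on its presentation.
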